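# Nearly Optimal Approximation of Images of Smooth Three-Dimensional Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric representations are usually analyzed on images that are assumed regular outside a few regular curves. This paper places the regularity on the scene instead. Opaque objects with $C^\beta$ boundaries and $C^\alpha$ radiance, $1\le\alpha\le\beta$, are viewed in orthographic projection, with no assumption on their contours. For $\beta\ge3$, thresholding in a best orthogonal basis of curved bands gives a squared error $M^{-\alpha}$ up to logarithmic factors, where the error and the number $M$ of parameters are averaged over viewpoints. The exponent is optimal, and the basis is found from the image alone with polynomially many inner products and operations. In general the average cannot be removed: for $\beta\ge2$, the optimal compression exponent over all scenes and viewpoints is $\min(\alpha,(\beta+1)/2)$.

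## 1 Introduction

Curvelets [4] and bandelets [15, 16] owe their optimality to the cartoon model, in which an image is $C^\alpha$ up to a bounded number of $C^\alpha$ edges that meet transversally. Mallat and Peyré [16] prove that a best orthogonal bandelet basis approximates such an image from $M$ parameters with squared error $O(M^{-\alpha})$. They interpret the edges as boundaries of objects in a scene.

Images of regular objects do not, however, belong to this model. A shaded ball has an intensity such as $\sqrt{a^2-|u|^2}$, whose gradient is unbounded along its whole edge. The contours of a nonconvex object end at cusps and disappear behind one another, and bounds on finitely many derivatives of the surface do not limit their number. A surface seen at a grazing angle squeezes a two-dimensional pattern into a thin strip. The question is whether the rate $M^{-\alpha}$ survives the formation of the image.

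We prove that it survives on average over the viewpoint, and we compute the loss at the worst viewpoint. Section 2 defines the orthographic image $f_R$ of a scene seen after a rotation $R$. The surfaces are closed, opaque and $C^\beta$, and the radiance is $C^\alpha$, with $1\le\alpha\le\beta$. For $\beta\ge3$, Theorem 6.1 gives a best orthogonal basis approximation with at most $m$ parameters on average, such that
$$\mathbb E_R\,\|f_R-(f_R)_M\|_{L^2}^2\le C(\log m)^{7(\alpha+1)}\,m^{-\alpha}.$$
The constant is uniform over the class of scenes. The algorithm knows neither the scene nor the viewpoint. Nearly optimal mean rates for denoising and compression follow.

Theorem 7.2 shows, for $\beta\ge2$, that the smallest distortion that $b$ bits guarantee for all scenes and viewpoints is
$$b^{-\min(\alpha,(\beta+1)/2)+o(1)}.$$
When $\alpha=\beta$, an accidental viewpoint thus reduces the exponent from $\alpha$ to $(\alpha+1)/2$.

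The proof of Theorem 6.1 approximates the surface at a scale $r$ and its contours at the finer scale $r^2$. This gives about $r^{-2}$ algebraic pieces, whose projections could cross many more times. Section 4 contains the key estimate, which shows that the mean number of crossings is nearly linear. Sections 5 and 6 turn it into a segmentation and an orthogonal basis.

The results have several limits. Unlike the bandelets of [16], the basis vectors are discontinuous. The search is polynomial but has a large exponent. The worst-case exponent is attained by a specific code and is not claimed for the bases. Optical blur is treated for compression only, and sharp cast shadows are not modeled.

## 2 Images of Regular Scenes

A function is $C^\beta$ if its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded and those of order $k$ are Hölder with exponent $\beta-k$. Images are defined on $S=[-1,1]^2$. We write $u=(x,y)$ and $\pi(u,z)=u$.

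**DEFINITION 2.1** Let $1\le\alpha\le\beta$, $\beta\ge2$ and $K\ge1$. An *$(\alpha,\beta,K)$-scene* consists of a function $F$ on $\mathbb R^3$ with
$$\|F\|_{C^\beta}\le K,\qquad |F|+|\nabla F|\ge 1/K,\qquad F(p)\le-1/K\ \text{ for }|p|\ge1/2,$$
and of radiances $\rho_R$, measurable in $R\in SO(3)$, with $\|\rho_R\|_{C^\alpha(\mathbb R^3)}\le K$. Put $F_R=F\circ R$. The *depth* $Z_R(u)$ is the least $z$ with $F_R(u,z)=0$, and is $1$ if there is none. The *image* is
$$f_R(u)=\rho_R(u,Z_R(u)),\qquad u\in S.$$

The objects are the components of $\{F\ge0\}$, their surface is $\Sigma=\{F=0\}$, and the plane $z=1$ is the background. The radiance may depend on the viewpoint. Shading by a smooth function of the normal is included when $\alpha\le\beta-1$.

The symbol $\mathbb E$ denotes the mean over $R$ for the Haar probability. The viewing direction $\omega=R(0,0,1)$ is then uniform on the sphere. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha,\beta,K$ and on parameters declared fixed.

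By the implicit function theorem, in any orthonormal coordinates $\Sigma$ is a union of $O(1)$ graphs of bounded $C^\beta$ norm, over squares of fixed grids in the three coordinate planes. A ball of radius $t\le1$ centered on $\Sigma$ meets it in an area comparable to $t^2$. For small $\delta$, the shell $\Sigma_\delta=\{|F|\le\delta\}$ lies within $O(\delta)$ of $\Sigma$, and
$$|\Sigma_\delta\cap B(p,t)|\lesssim\min(t^3,\delta t^2).\tag{2.1}$$

## 3 Review of Geometric Models and Approximations

### 3.1 Models in the Image Plane

Korostelev and Tsybakov [14] computed minimax rates for images with regular boundaries. Wedgelets [6] and curvelets [4] are nearly optimal for $C^2$ edges. Bandelets [15, 16] reach $M^{-\alpha}$ for higher $\alpha$, and Dossal, Le Pennec and Mallat [7] derived the corresponding estimator. We keep the best basis Lagrangian of [6, 16].

All these results assume regular edges and regularity up to the edges. For the images of Definition 2.1, the best earlier uniform guarantee that we know is the rate $M^{-1}$ for functions of bounded variation [5].

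### 3.2 Contours of Surfaces

Whitney [20] showed that generic smooth maps between surfaces have only folds and cusps. Koenderink [12] studied the resulting visible contours, and Freeman [8] averaged over viewpoints to discount accidental views. These works do not give approximation rates.

In computer graphics, meshes are refined near silhouettes [11]. The closest result to Section 4 is due to Glisse and Lazard [10]: a suitable mesh with $n$ faces has $O(\sqrt n)$ silhouette edges on average. We also need the number of pieces that these edges cross in projection.

The method of replacing a regular function by Taylor polynomials and then using semialgebraic geometry is due to Yomdin [21, 22].

## 4 Rays Close to a Regular Surface

### 4.1 Grazing Rays

Moving a surface by $\delta$ can change the depth along a grazing ray by much more than $\delta$. The following proposition controls this effect in mean square. Let
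$$\lambda_\delta(u)=\big|\{z:\ |F_R(u,z)|\le\delta\}\big|.$$

**PROPOSITION 4.1** *For small $\delta$, $\ \mathbb E\int\lambda_\delta(u)^2\,du\lesssim\delta^2\log(1/\delta)$.*

PROOF: One has $\int\lambda_\delta^2=\int_{\Sigma_\delta}\int_{\mathbb R}1_{\Sigma_\delta}(p+t\omega)\,dt\,dp$. In polar coordinates, its mean is
$$\frac1{2\pi}\int_{\Sigma_\delta}\int_{\Sigma_\delta}\frac{dp'\,dp}{|p-p'|^2}.$$
By (2.1), the inner integral is $O(\delta\log(1/\delta))$ and $|\Sigma_\delta|\lesssim\delta$. □

### 4.2 Tangent Rays

For small $\ell$, fix a maximal $\ell$-separated set $\mathcal N_\ell\subset\Sigma$, independent of $R$. It has $O(\ell^{-2})$ points.

Fix a constant $C_0$ and let $h\le\ell$. A pair $(p,p')\in\mathcal N_h\times\mathcal N_\ell$ is *linked* in the direction $\omega$ if there are $s,s'\in\Sigma$ with
$$|s-p|\le C_0h,\quad |s'-p'|\le C_0\ell,\quad |\nabla F(s)\cdot\omega|\le C_0h^2,\quad \operatorname{dist}(s',s+\mathbb R\omega)\le C_0\ell^2.\tag{4.1}$$
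This says that a ray nearly tangent to $\Sigma$ near $p$ comes back to $\Sigma$ near $p'$.

**PROPOSITION 4.2** *If $\beta\ge3$, the mean number of linked pairs is $O(h^{-1}\log^2(1/\ell))$.*

PROOF: Let $d=|p-p'|$. A linked pair satisfies $|\nabla F(p)\cdot\omega|\lesssim h$, an event of probability $O(h)$. The $O(h^{-2})$ pairs with $d<\ell$ thus contribute $O(h^{-1})$. We now suppose that $d\ge\ell$.

Define on $\Sigma\times\Sigma$
$$a(s,s')=\nabla F(s)\cdot(s'-s).$$
Since $\beta\ge3$, its gradient along $\Sigma\times\Sigma$ is Lipschitz. Put $\mu=|\nabla a(p,p')|+\ell$. For vectors $v$ tangent at $p$ and $v'$ tangent at $p'$,
$$\partial_va=D^2F(p)(v,p'-p),\qquad \partial_{v'}a=(\nabla F(p)-\nabla F(p'))\cdot v'.\tag{4.2}$$
Hence $\ell\le\mu\lesssim d$. We shall see that a small $\mu$ allows more pairs to be linked, and makes each link less probable by the same factor.

*Probability of a link.* Suppose that (4.1) holds, and let $e=(p'-p)/d$. Then
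$$\omega=\pm e+O(\ell/d).\tag{4.3}$$
Write $s-p=v+O(h^2)$, with $v$ tangent at $p$ and $|v|\lesssim h$. Taylor's formula, (4.2) and (4.3) give
$$|\nabla F(p)\cdot\omega|\lesssim h^2+|D^2F(p)(v,e)|+h\ell/d\lesssim h\mu/d.$$
So $\omega$ lies in a strip of width $O(h\mu/d)$ and in one of two caps of radius $O(\ell/d)$, all determined by $(p,p')$. Therefore
$$\mathbb P\big((p,p')\text{ is linked}\big)\lesssim h\ell\mu/d^2.\tag{4.4}$$

*Pairs that can be linked.* Condition (4.1) gives $|a(s,s')|\lesssim\ell^2$. By Taylor's formula,
$$|a(p,p')|\lesssim\ell\mu.\tag{4.5}$$
This condition does not involve $\omega$. Consider the pairs that satisfy it with $\Delta\le d<2\Delta$ and $m\le\mu<2m$, where $\ell\le m\lesssim\Delta$ and $\ell\le\Delta$.

Attach to each pair the product of the surface balls of radii $h/3$ and $\ell/3$ around $p$ and $p'$. These products are disjoint and have measure comparable to $h^2\ell^2$. We claim that their union $Y$ satisfies
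$$|Y|\lesssim\Delta^2\ell/m.\tag{4.6}$$
The set $Y$ lies in $\{|s-s'|\le3\Delta\}$, which has measure $O(\Delta^2)$. This proves the claim if $m\le C_1\ell$, for any constant $C_1$.

Otherwise take a maximal $cm$-separated subfamily of the pairs, with $c$ small and then $C_1$ large. Since $m\lesssim\Delta$, it has $O(\Delta^2/m^4)$ members. The balls of radius $2cm$ around them cover $Y$. In a chart of each ball, one partial derivative of $a$ has modulus $\gtrsim m$ throughout. As $|a|\lesssim\ell m$ on $Y$, each ball meets $Y$ in a set of measure $O(m^3\ell)$. This proves (4.6).

By (4.4) and (4.6), these pairs contribute at most a constant times
$$\frac{\Delta^2\ell/m}{h^2\ell^2}\cdot\frac{h\ell m}{\Delta^2}=\frac1h.$$
There are $O(\log^2(1/\ell))$ dyadic values of $(\Delta,m)$. □

## 5 Piecewise Algebraic Approximation of Images

In this section $r$ is a small power of $2$ and $L=\log_2(1/r)$.

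### 5.1 Simple Sets and Trapezoids

A set or function is *simple* if it is defined, with real parameters, by a first-order formula over the reals taken from a finite list that depends only on $\beta$. It is *rational* if the parameters are fractions with numerators and denominators at most $r^{-C(\beta)}$ in modulus. The list is enlarged finitely many times during the proofs.

We use quantifier elimination, cylindrical decomposition and semialgebraic selection [1], with the parameters treated as extra variables. A simple set thus has a cylindrical decomposition into $O(1)$ simple cells, which are rational if the set is. A simple function of one variable is $C^1$ and monotone on each of $O(1)$ intervals.

The graph of such a function lies in the zero set of a nonzero polynomial of bounded degree. Indeed, it has empty interior, so one can multiply the polynomials of a quantifier-free description that do not vanish identically. If the function is rational, clearing denominators gives integer coefficients of size at most $r^{-C(\beta)}$.

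A *trapezoid* is a set $\{x_0<x<x_1,\ \gamma_0(x)<y<\gamma_1(x)\}\subset S$, where $\gamma_0<\gamma_1$ are continuous restrictions of rational simple functions.

### 5.2 Segmentation at Two Scales

**PROPOSITION 5.1** *Let $\beta\ge3$. For each $R$, there are $n_R$ disjoint trapezoids that cover $S$ up to a null set, and a uniformly bounded function $\phi_R$ that agrees on each of them with a rational simple function, such that*
$$\mathbb E\,n_R\lesssim r^{-2}L^2,\qquad \mathbb E\|f_R-\phi_R\|_{L^2}^2\lesssim r^{2\alpha}+r^{2\beta}L.$$

PROOF: Let $h=r^2$, and work in the camera coordinates $(x,y,z)$. For each closed dyadic cube $Q$ of side $\ell\in\{r,h\}$ that meets the surface, round the coefficients of a Taylor polynomial of $F_R$. This gives a rational polynomial $P_Q$ with
$$|F_R-P_Q|\le\delta_\ell,\qquad|\nabla F_R-\nabla P_Q|\le\delta_\ell/\ell\quad\text{on }Q,$$
where $\delta_\ell$ is a power of $2$ comparable to $\ell^\beta$. The compact set
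$$A_Q=\{p\in Q:\ |P_Q(p)|\le\delta_\ell\}$$
contains the part of the surface in $Q$, and lies in $\{|F_R|\le2\delta_\ell\}$. The $O(r^{-2})$ cubes of side $r$ are called *coarse*.

*Covering the contours.* A cube $q$ of side $h$ is a *contour cube* if it contains a point where $F_R=\partial_zF_R=0$. It is then within $h$ of a point $p\in\mathcal N_h$ with $|\nabla F(p)\cdot\omega|\lesssim h$. The mean number of contour cubes is thus $O(h^{-1})$. For each of them let
$$U_q=\pi\{p\in A_q:\ |\partial_zP_q(p)|\le\delta_h/h\}.$$
Outside $U=\bigcup U_q$, all intersections of rays with the surface are transversal, so $Z_R$ is continuous there.

One of $\partial_xP_q$ and $\partial_yP_q$, say the second, has modulus at least $c>0$ on $q$. For fixed $x$, the slice of $U_q$ splits into $O(1)$ points and intervals $J$, on each of which a preimage $z(y)$ can be chosen $C^1$ and monotone. Integrating the derivative of $P_q(x,y,z(y))$ over $J$ gives
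$$c|J|\le2\delta_h+(\delta_h/h)\,h.$$
Hence $|U_q|\lesssim h^{\beta+1}$, and
$$\mathbb E|U|\lesssim h^\beta=r^{2\beta}.\tag{5.1}$$

*Edges.* We draw three kinds of edges in $S$:

- the sides of the dyadic squares of width $r$;
- for each coarse $Q$, the closures of the base cells of dimension at most one that lie in $\pi(A_Q)$, in a cylindrical decomposition adapted to $A_Q$ and to the faces of $Q$;
- for each contour cube $q$, the closures of the cells of dimension at most one in a cylindrical decomposition of $U_q$.

Each cube gives $O(1)$ edges. Each edge is a point, a vertical segment or the graph of a rational simple function.

Let $V$ be the number of edges plus the number of pairs of edges that meet. Two edges meet in $O(1)$ components. From the ends of all edges and of all these components, draw vertical segments up and down to the next edge. This is the usual vertical decomposition [19]. It produces $n_R\lesssim V$ trapezoids that avoid all edges.

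*Counting the crossings.* The mean number of edges is $O(r^{-2})$, and each meets $O(1)$ grid edges.

If the projections of two coarse cubes meet, two nearby points $p,p'\in\mathcal N_r$ satisfy $\operatorname{dist}(p',p+\mathbb R\omega)\lesssim r$. The mean number of such pairs is at most a constant times
$$\sum_{p,p'\in\mathcal N_r}\frac{r^2}{(r+|p-p'|)^2}\lesssim r^{-2}L.$$

Every remaining crossing implies $U_q\cap\pi(A_Q)\ne\emptyset$, for a contour cube $q$ and a cube $Q$ of side $\ell\in\{r,h\}$. One ray then contains a point of $q$ where $|F_R|\lesssim h^\beta$ and $|\partial_zF_R|\lesssim h^{\beta-1}\le h^2$, and a point of $Q$ where $|F_R|\lesssim\ell^\beta$.

Move these two points to nearest points $s,s'$ of the surface. They satisfy (4.1) for nearby net points. Each net point is near $O(1)$ cubes of its scale, so Proposition 4.2 bounds the mean number of these crossings by $O(h^{-1}L^2)$. Thus $\mathbb EV\lesssim r^{-2}L^2$.

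*Approximation in a trapezoid.* A trapezoid $W$ avoids every $\partial U_q$, so it lies in $U$ or is disjoint from $U$. In the first case set $\phi_R=0$.

In the second case, let $A$ be the union of the plane $z=1$ and of the sets $A_Q$ for coarse $Q$. If $W$ meets $\pi(A_Q)$, it lies in a single open base cell of $Q$, because it is connected and avoids the edges. Above $W$, the fibers of $A_Q$ are therefore disjoint closed intervals with continuous rational simple endpoints.

Each endpoint lies on a given face $z=\text{const}$ of $Q$ either everywhere on $W$ or nowhere. So the intervals of stacked cubes merge in the same way over all of $W$. It follows that, above $W$, the set $A$ is a finite disjoint union of slabs $\{\zeta_-(u)\le z\le\zeta_+(u)\}$ with continuous boundaries.

The graph of $Z_R$ over $W$ is connected and contained in $A$. It thus lies in one slab, for which
$$0\le Z_R-\zeta_-\le\zeta_+-\zeta_-\le\lambda_{2\delta_r}.$$
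The graph of $\zeta_-$ over $W$ lies in one cube of side $r$. Let $\tilde\rho$ be a rational polynomial within $O(r^\alpha)$ of $\rho_R$ on this cube, and set $\phi_R(u)=\tilde\rho(u,\zeta_-(u))$. Since $\rho_R$ is Lipschitz,
$$|f_R-\phi_R|\lesssim r^\alpha+\lambda_{2\delta_r}\quad\text{on }W.$$
Proposition 4.1 and (5.1) give the error bound. □

## 6 Best Band Basis Approximation

The segmentation of Section 5 uses the scene, which is unknown. This section constructs orthogonal bases among which an equally good one is found from the image.

### 6.1 Orthogonal Band Bases

Fix an integer $\kappa$, and let $N\ge2$ be a power of $2$. Dyadic intervals are obtained by bisecting $[-1,1]$, and we only use those of length at least $N^{-\kappa}$.

An *arc* over an open dyadic interval $I$ is a continuous function $\gamma:I\to[-1,1]$ whose graph lies in the zero set of a nonzero integer polynomial, of degree at most $\kappa$ and with coefficients bounded by $N^\kappa$. Away from boundedly many abscissas, this zero set consists of at most $\kappa$ disjoint branches. Each polynomial thus gives boundedly many arcs over $I$.

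Two distinct arcs $\gamma_0\le\gamma_1$ define a *band* and a warped coordinate:
$$B=\{x\in I,\ \gamma_0(x)<y<\gamma_1(x)\},\qquad t=\frac{y-\gamma_0(x)}{\gamma_1(x)-\gamma_0(x)}.$$
The curves $t=\text{const}$ play the role of the geometric flow of [16], but they need not be parallel.

Let $v_i$ be the orthonormal polynomials of the measure $(\gamma_1-\gamma_0)\,dx$ on $I$, and $\theta_j$ those of Lebesgue measure on $[0,1]$. The functions
$$\psi_{B,i,j}(x,y)=v_i(x)\,\theta_j(t)\,1_B(x,y),\qquad i,j\ge0,$$
form an orthonormal basis of $L^2(B)$. Those with $i,j<\kappa\log_2N$ are called *eligible*.

A band is split either by bisecting $I$, discarding an empty half, or along a third arc between $\gamma_0$ and $\gamma_1$. A finite tree $\Gamma$ of splits that starts from $S$ partitions $S$ up to a null set. The bases of its leaves together form an orthonormal basis $\mathcal B(\Gamma)$ of $L^2(S)$. The total number of bands, splits and eligible vectors is at most $N^{C(\kappa)}$.

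### 6.2 Lagrangian Minimization

Given $T>0$, let $f_M$ be the projection of $f$ on the eligible vectors $\psi\in\mathcal B(\Gamma)$ with $|\langle f,\psi\rangle|>T$. The number $M$ counts these vectors and the nodes of $\Gamma$. The best basis attains
$$\mathcal L(f,T)=\min_\Gamma\ \big(\|f-f_M\|_{L^2}^2+T^2M\big).$$
In each basis, thresholding minimizes this Lagrangian among all combinations of eligible vectors.

**THEOREM 6.1** *Let $1\le\alpha\le\beta$ and $\beta\ge3$, and fix $\kappa\ge\kappa_0(\beta)$. There exists $C$ such that for every $(\alpha,\beta,K)$-scene, every $0<T\le1/2$ and every $N\ge1/T$,*
$$\mathbb E\,\mathcal L(f_R,T)\le C\,T^{\frac{2\alpha}{\alpha+1}}\,|\log T|^7.\tag{6.1}$$
*Consequently, for all large $m$ there is a threshold, independent of the scene, for which the best basis approximation satisfies*
$$\mathbb EM\le m,\qquad\mathbb E\|f_R-(f_R)_M\|_{L^2}^2\le C(\log m)^{7(\alpha+1)}m^{-\alpha}.\tag{6.2}$$

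PROOF: The proof relies on the following lemma, which converts algebraic pieces into basis vectors. It is proved in Appendix A.

**LEMMA 6.2** *Let $r$ be small, $N\ge1/r$ and $\kappa\ge\kappa_0(\beta)$. Suppose that $|\phi|\lesssim1$, and that $\phi$ agrees with a rational simple function on each of $n$ disjoint trapezoids that cover $S$ up to a null set. There are a tree $\Gamma$ with $O(nL^4)$ nodes and a combination $\tilde\phi$ of $O(nL^5)$ eligible vectors of $\mathcal B(\Gamma)$ such that*
$$\|\phi-\tilde\phi\|_{L^2}^2\lesssim r^{2\beta}+nL\,r^{2\beta+3}.$$

Apply this lemma to the function $\phi_R$ of Proposition 5.1. Since $\alpha\le\beta$,
$$\mathbb E\,\mathcal L(f_R,T)\lesssim r^{2\alpha}L+T^2r^{-2}L^7.$$
For small $T$, choosing $r$ comparable to $T^{1/(\alpha+1)}$ gives (6.1). For the other values, use $\mathcal L(f,T)\le\|f\|_{L^2}^2+T^2$.

Inequality (6.1) bounds the mean error, and also gives $\mathbb EM\le CT^{-2/(\alpha+1)}|\log T|^7$. Setting this last bound equal to $m$ proves (6.2). □

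Markov's inequality and the Borel–Cantelli lemma give a statement for individual views. Take $T=2^{-j}$ and $N=2^j$. For every scene as in the theorem and almost every $R$, one has $\mathcal L(f_R,T)\le j^9T^{2\alpha/(\alpha+1)}$ for all large $j$.

### 6.3 Computation and Denoising

Define recursively on bands
$$c(B)=T^2+\min\Big\{-\sum_{\psi}\big(|\langle f,\psi\rangle|^2-T^2\big)_+\ ,\ \min_{\text{splits}}\sum_{B'}c(B')\Big\},$$
where $\psi$ runs over the eligible vectors of $B$, and $B'$ over the parts of a split. Then $\mathcal L(f,T)=\|f\|_{L^2}^2+c(S)$. The best basis is thus computed with $N^{C(\kappa)}$ inner products and arithmetic operations. Only an upper bound on $\beta$ is needed, to choose $\kappa$.

**COROLLARY 6.3** *Under the hypotheses of Theorem 6.1, let $f_R$ be observed in Gaussian white noise of small level $\sigma$. Let $N$ be the least power of $2$ above $1/\sigma$, and $T=C_2\sigma\sqrt{\log N}$ with $C_2=C_2(\kappa)$ large. Thresholding the noisy coefficients in their best basis has a quadratic risk, averaged over $R$, of order at most $\sigma^{2\alpha/(\alpha+1)}|\log\sigma|^8$.*

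PROOF: As in [7], we use Gaussian model selection [17, Theorem 4.2]. Let $V_\iota$ be finite-dimensional spaces with weights $w_\iota>0$ such that $\sum e^{-w_\iota}\le1$, and suppose that
$$\operatorname{pen}(\iota)\ge2\sigma^2\big(\sqrt{\dim V_\iota}+\sqrt{2w_\iota}\big)^2.$$
That theorem bounds the risk of penalized least squares by a constant times $\inf_\iota(\operatorname{dist}(f,V_\iota)^2+\operatorname{pen}(\iota))+\sigma^2$.

Here a model is a tree together with a set of eligible vectors of its basis. At most $N^{CM}$ models have size $M$. We may thus take $w=(C+1)M\log N$ and the penalty $T^2M$. It remains to average over $R$ and apply (6.1). □

A scene with no object can show any function of a $C^\alpha$ ball, the same for all $R$. The exponent of Corollary 6.3 is therefore optimal [14].

## 7 Compression

### 7.1 Average Viewpoint

Quantize the retained coefficients with step $T$, and take $N$ comparable to $1/T$. The distortion is at most $\mathcal L(f,T)$. Each node and each coefficient is coded with $O(|\log T|)$ bits. Theorem 6.1 then gives the following result.

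**COROLLARY 7.1** *Let $1\le\alpha\le\beta$ and $\beta\ge3$. For all large $b$, there is a best basis code whose mean length is at most $b$ and whose mean distortion is $O((\log b)^{8\alpha+7}b^{-\alpha})$, for every $(\alpha,\beta,K)$-scene.*

Scenes with no object and the entropy of $C^\alpha$ balls [13] show that no code guarantees less than $cb^{-\alpha}$. The exponents in this corollary and in (6.2) are thus optimal.

### 7.2 Worst Viewpoint

Let $D(b)$ be the infimum, over all codebooks of $2^b$ functions, of the largest squared $L^2$ error on the images $f_R$ of all $(\alpha,\beta,K)$-scenes from all viewpoints.

**THEOREM 7.2** *Let $1\le\alpha\le\beta$, $\beta\ge2$ and $K\ge K_0(\alpha,\beta)$. Put $\alpha_*=\min(\alpha,(\beta+1)/2)$. For every $\varepsilon>0$ and all $b\ge1$,*
$$c\,b^{-\alpha_*}\le D(b)\le C_\varepsilon\,b^{-\alpha_*+\varepsilon}.$$

PROOF: *Lower bound.* Scenes with no object give $D(b)\gtrsim b^{-\alpha}$.

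For the other exponent, fix a smooth scene function $F_0$ that is negative for $y>0$ and equals $-y$ on $[-\frac18,\frac18]^3$. It describes an object with a flat top seen edge-on. Let $0\le\chi\le1$ be smooth, supported in this cube, and equal to $1$ on $[-\frac1{16},\frac1{16}]^3$. Let $\xi\ne0$ be smooth and supported in $(0,1)^2$, with $|\partial_z\xi|\le1/2$.

Index by $k\in\mathbb Z^2$ the dyadic squares of width $r$ in $[0,\frac1{16}]^2$. For $e_k\in\{0,1\}$, put
$$g(x,z)=c\,r^{\beta-1}z+c\,r^\beta\sum_ke_k\,\xi\big((x,z)/r-k\big),\qquad F=F_0+\chi g.$$
For a small fixed $c$ and a large $K_0$, these functions satisfy Definition 2.1. Take $R=\mathrm{Id}$, and a radiance equal to $z$ on $[-1,1]^3$.

A ray with $0<x<\frac1{16}$ and $0<y<\frac c{16}r^{\beta-1}$ meets nothing for $z\le0$. Since $g$ increases in $z$, its depth is the unique solution of $g(x,z)=y$. The square $k$ is thus seen in a fixed rectangle of size $r\times cr^\beta$, on which the image depends only on $e_k$.

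By scaling, changing $e_k$ changes the image there by a fixed positive multiple of $r^{\beta+3}$ in squared norm. The Varshamov–Gilbert bound yields $2^{c'r^{-2}}$ images with mutual squared distances $\gtrsim r^{\beta+1}$. Hence $D(b)\gtrsim b^{-(\beta+1)/2}$.

*Reduction to a terrain.* We show that $O(r^{-2-\varepsilon})$ bits give a squared error $O(r^{2\alpha}+r^{\beta+1}L)$, which proves the upper bound.

Code rounded Taylor polynomials of $\rho_R$ on the $O(r^{-2})$ cubes of side $r$ that meet the surface or the background square. The decoder selects a function $\tilde\rho$ of $C^\alpha$ norm at most $K$ with the same code. For any approximate depth $\tilde Z$,
$$|f_R(u)-\tilde\rho(u,\tilde Z(u))|\lesssim r^\alpha+|Z_R(u)-\tilde Z(u)|.$$

The depth is the minimum of the first hits on the $O(1)$ graphs of Section 2, a miss being counted as $1$. It suffices to code each first hit. A graph $z=g(x,y)$ is coded by Taylor polynomials at scale $r$.

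The two other types are symmetric, so consider $y=g(x,z)$, with $(x,z)$ rescaled to $[0,1]^2$. Its first hit is the maximum of
$$Z^+(x,y)=\min\{z:\ g(x,z)\ge y\}$$
and of the same expression with the inequality reversed. Both take the background value when the set is empty. It thus remains to code $Z^+$.

*Bisection in depth.* For an interval $I$, let $G_I(x)=\max_{z\in I}g(x,z)$. The next lemma is proved in Appendix B.

**LEMMA 7.3** *Let $\beta\ge2$, $\|g\|_{C^\beta}\lesssim1$ and $0<h\le\min(|I|,1/2)$. For every $\varepsilon>0$, the function $G_I$ can be coded with uniform error $O(h^\beta)$ using at most $C_\varepsilon h^{-1-\varepsilon}(|I|/h)^{1-2/\beta}$ bits.*

We let the precision depend on the level, as in entropy estimates for monotone functions [9]. For each dyadic $I\subset[0,1]$ of length $\Delta\ge r$, code $G_I$ with $h^\beta=r^{\beta+1}/\Delta$. Then $r^2\le h\le r$, and the level $\Delta$ costs a constant times
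$$\Delta^{-1}h^{-1-\varepsilon}(\Delta/h)^{1-2/\beta}=h^{-\varepsilon}r^{-2}(h/r)^{2/\beta}\le r^{-2-2\varepsilon}$$
bits. There are $O(L)$ levels. Code also a piecewise polynomial $\tilde g$ at scale $r$, with $|g-\tilde g|\lesssim r^\beta$.

A ray misses if and only if $y>G_{[0,1]}(x)$. Otherwise $Z^+$ is located by bisection: one passes from $I$ to its front half $I'$ exactly when $y\le G_{I'}(x)$. The decoder runs these tests with the coded functions.

A first wrong answer at an interval of length $\Delta$ occurs on an area $O(r^{\beta+1}/\Delta)$, and causes a depth error $O(\Delta)$. Wrong answers thus contribute a squared error of at most a constant times
$$\sum_\Delta\Delta^{-1}\cdot\frac{r^{\beta+1}}{\Delta}\cdot\Delta^2\lesssim r^{\beta+1}L.$$

On reaching $I=[z_0,z_0+r]$, the decoder outputs
$$\tilde Z_I(x,y)=z_0+\int_I1\Big\{\max_{z_0\le z'\le z}\tilde g(x,z')<y\Big\}\,dz.$$
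Let $Z_I$ be the same expression with $g$. If all answers were right, then $Z^+=Z_I$. Fubini's theorem gives $\iint|Z_I-\tilde Z_I|\lesssim r^{\beta+1}$, and $|Z_I-\tilde Z_I|\le r$. The $1/r$ final intervals therefore contribute $O(r^{\beta+1})$ to the squared error. Since $\varepsilon$ is arbitrary, this finishes the proof. □

### 7.3 Optical Blur

As in [16], one may convolve the image, extended by zero, with an unknown kernel $k_s=s^{-2}H(\cdot/s)$. Here $0<s\le1$, and $H$ is supported in $S$ with $\|H\|_{C^\alpha}\le K$. The distortion bounds of Corollary 7.1 and the upper bound of Theorem 7.2 remain achievable, by coding $f_R$, $H$ and $s$ separately.

Indeed, $O(r^{-2}L)$ bits describe $H$ within $O(r^\alpha)$. If $s\ge r^{2\alpha}$, then $O(L)$ bits give $s$ with relative precision $r^\alpha$, and hence $k_s$ within $O(r^\alpha)$ in $L^1$.

For smaller $s$, note that $Z^+$ is monotone in $y$, and that $Z^+(x',y)$ lies between the values $Z^+(x,y\pm C|x-x'|)$. The reduction to terrains thus gives $\|f_R(\cdot+v)-f_R\|_{L^2}^2\lesssim|v|$. Replacing $s$ by $r^{2\alpha}$ then changes $f_R*k_s$ by $O(r^\alpha)$ in $L^2$.

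## Appendix A: Proof of Lemma 6.2

### A.1 Analytic Extension in One Variable

The first lemma is a form of Yomdin's analytic parametrization [21, Section 4.4]. We include a proof because the exceptional points must be definable from the parameters. Bounding algebraic functions through omitted values follows an idea of Binyamini and Novikov [2].

**LEMMA A.1** *Let $\varphi:[-1,1]\to[-1,1]$ be simple. There is a set $X(\varphi)$ of $O(1)$ points, simple with the same parameters, with the following property. If $J\subset[-1,1]$ is an interval with $\operatorname{dist}(J,X(\varphi))\ge|J|$, then $\varphi|_J$ extends holomorphically, with an absolute bound, to the disk of radius $|J|$ with the same center.*

*In particular, $|\varphi^{(i)}|\lesssim|J|^{-i}$ on $J$ for $i\le2$, and $\varphi$ is within $O(2^{-k})$ on $J$ of a polynomial of degree less than $k$.*

PROOF: Let $P\ne0$ be the polynomial of Section 5.1, so that $P(x,\varphi(x))=0$. Let $\tilde P$ be the product of the distinct irreducible factors of $P(x,w)$ that involve $w$, other than $w-2$ and $w-3$.

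For all but $O(1)$ complex $x$, the number of distinct roots of $P(x,\cdot)$ outside $\{2,3\}$ equals $\deg_w\tilde P$. The exceptional set is first-order definable, as the set where this number differs from its generic value. Let $X(\varphi)$ consist of the real parts of the exceptional points, the discontinuities of $\varphi$, and $\pm1$.

The open disk of radius $3|J|/2$ around the center of $J$ contains no exceptional point. On this disk the roots of $\tilde P$ are distinct and holomorphic, and they omit $2$ and $3$. By continuity, $\varphi|_J$ is one of them. Its modulus at the center is at most $1$, so Schottky's theorem bounds it on the disk of radius $|J|$. Cauchy's estimates give the last assertions. □

### A.2 From Trapezoids to Bands

Let $\eta=r^{\lceil2\beta\rceil+3}$. Fix a trapezoid and the rational simple function that agrees with $\phi$ on it. After dividing by an integer constant, truncating, and extending by zero, this function is defined on $S$ and bounded by $1$. We still denote it by $\phi$.

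Apply Lemma A.1 to $\phi(x,\cdot)$, with $x$ as a parameter. The sets $X(\phi(x,\cdot))$ trace $O(1)$ rational simple curves. They cut the trapezoid into $O(1)$ trapezoids, so we may suppose that none passes between $\gamma_0$ and $\gamma_1$.

Cut along the curves $t=2^{-i}$ and $t=1-2^{-i}$, for $\eta\le2^{-i}\le1/2$. These curves are rational simple. Discard the two outermost pieces, whose area is $O(\eta)$. There remain $O(L)$ strips, and Lemma A.1 applies to each of their vertical fibers.

In one strip, now with its own coordinate $t\in[0,1]$, interpolate along each fiber at $k$ Chebyshev nodes. The Lagrange polynomials $l_i$ satisfy $\sum|l_i|\lesssim k$, so
$$\Big|\phi(x,y)-\sum_{i=1}^k\varphi_i(x)\,l_i(t)\Big|\lesssim k2^{-k}.$$
Each nodal value $\varphi_i$ is a bounded simple function of $x$, the node being one more real parameter. Extend it by zero to $[-1,1]$. Choose $k=\lceil(\beta+1)L\rceil$, so that $k2^{-k}\lesssim r^\beta$.

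Let $X$ consist of $x_0$, $x_1$ and all the sets $X(\varphi_i)$. It has $O(L)$ points. Take the maximal dyadic intervals $J\subset(x_0,x_1)$ with $\operatorname{dist}(J,X)\ge|J|$, and keep those of length at least $\eta$. There are $O(L^2)$ of them, and they miss a length $O(\eta L)$.

Over each such $J$, replace every $\varphi_i$ by its polynomial approximation of degree less than $k$. This adds an error $O(k2^{-k})$.

Altogether the $n$ trapezoids give $O(nL^3)$ disjoint bands, which miss an area $O(n\eta L)$. On each band, $\phi$ is within $O(r^\beta)$ of a polynomial of degree less than $k$ in each of $x$ and $t$. This polynomial is a combination of $k^2=O(L^2)$ vectors $\psi_{B,i,j}$.

For $\kappa\ge\kappa_0(\beta)$, Section 5.1 shows that the boundaries are arcs. The intervals are long enough and the vectors are eligible. Setting $\tilde\phi=0$ outside these bands gives the required error and number of vectors.

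### A.3 Construction of the Tree

It remains to make these $n'=O(nL^3)$ *target* bands leaves of one tree. We use a dyadic form of Preparata's trapezoid method [18].

Start from $S$, and process a band $B$ over $I$ that contains a target as follows. The targets in $B$ whose interval is $I$ are vertically ordered, because they are disjoint and have nonempty fibers. Split along their boundary arcs, omitting arcs that are already boundaries. These targets become leaves.

Every other target in $B$ is open, connected and disjoint from them. It therefore lies in one of the bands left between, above or below them. Bisect each of these bands that contains a target, and process the halves that contain one. All other bands become leaves.

At each dyadic generation, the bands that contain targets are disjoint, so $O(n')$ nodes are created. There are $O(L)$ generations, and the tree has $O(nL^4)$ nodes. □

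## Appendix B: Proof of Lemma 7.3

Cut $I$ into $O(|I|/h)$ closed intervals $I_i$ of length at most $h$. Write $G_i=G_{I_i}$, so that $G_I=\max_iG_i$. Put
$$w=h(|I|/h)^{2/\beta}\in[h,|I|],\qquad n_*=\frac{|I|}{hw}=h^{-1}(|I|/h)^{1-2/\beta}\ge h^{-1}.$$
Fix a large integer $\nu$. We go through the closed $\nu$-adic intervals $\Lambda\subset[0,1]$ of the $x$-axis, from the first generation of length at most $w$ to the first of length at most $h$.

Each $\Lambda$ carries a set of *live* indices, and $G^\Lambda$ is the maximum of the corresponding $G_i$. An empty maximum is $-\infty$. In the first generation all indices are live.

### B.1 Grouping the Indices

Let $\Lambda$ have length $\ell>h$. The *pattern* of a live index $i$ is the set of children of $\Lambda$ on which $G_i=G^\Lambda$ somewhere. There are at most $2^\nu$ patterns.

Let $P_i$ be a Taylor polynomial of $g$ on $\Lambda\times I_i$, and $A_i(x)=\max_{z\in I_i}P_i(x,z)$. The function $A_i$ is continuous and simple. On this rectangle,
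$$|g-P_i|\lesssim\ell^\beta,\qquad|\nabla(g-P_i)|\lesssim\ell^{\beta-1},\qquad\operatorname{Lip}\nabla(g-P_i)\lesssim\ell^{\beta-2}.\tag{B.1}$$

Call a function *flat* on a child if it is bounded by $C_\nu\ell^\beta$, has Lipschitz constant at most $C_\nu\ell^{\beta-1}$, and becomes convex on adding $C_\nu\ell^{\beta-2}x^2$. A supremum of flat functions is flat.

**LEMMA B.1** *If $i$ and $i_0$ have the same pattern, then $G_i-A_{i_0}$ is flat on all children in the pattern, with at most $C_3$ exceptions. The constant $C_3$ does not depend on $\nu$.*

PROOF: Write $A=A_{i_0}$. On each child in the pattern, $G_i-G_{i_0}$ takes a nonnegative and a nonpositive value, so it vanishes somewhere. At that point $|A_i-A|\lesssim\ell^\beta$, by (B.1).

The function $A_i-A$ has $O(1)$ intervals of monotonicity. Discard the children that contain their endpoints. In each interval, discard also the first and the last remaining child in the pattern. On the other children in the pattern, $|A_i-A|\lesssim\ell^\beta$ everywhere.

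Above these children, every maximizer of $g(x,\cdot)$ on $I_i$ therefore belongs to the simple set
$$\Omega=\{(x,z)\in\Lambda\times I_i:\ |P_i(x,z)-A(x)|\le C\ell^\beta\},$$
for $C$ large enough. Divide $\Lambda$ into $O(1)$ intervals, above each of which $\Omega$ is a union of $O(1)$ sets $\{z_-(x)\le z\le z_+(x)\}$.

For one such set, put $z_t=(1-t)z_-+tz_+$ and expand
$$P_i(x,z_t(x))-A(x)=\sum_jc_j(x)\,t^j.$$
This polynomial has bounded degree and is $O(\ell^\beta)$ on $[0,1]$. Hence $c_j/\ell^\beta$ and $(z_\pm-\min I_i)/\ell$ are $O(1)$ bounded simple functions.

Extend them by zero, rescale $\Lambda$, and apply Lemma A.1. Discard the $O(1)$ children that are closer than their own length to an exceptional point or a division point. On the others, for $k=1,2$,
$$|c_j^{(k)}|\lesssim\nu^k\ell^{\beta-k},\qquad|z_t^{(k)}|\lesssim\nu^k\ell^{1-k}.$$
With (B.1), this shows that $x\mapsto g(x,z_t(x))-A(x)$ is flat for each $t\in[0,1]$. The supremum over $t$ and over the pieces of $\Omega$ is $G_i-A$. □

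### B.2 Number of Bits

Choose a representative $i_0$ of each pattern. An index $i$ stays live only in the exceptional children of Lemma B.1.

For each pattern and each child $\Lambda'$ in it, form the maximum of the $G_i$ with this pattern for which $\Lambda'$ is not exceptional. When nonempty, this *group maximum* equals $A_{i_0}$ plus a flat function. On $\Lambda'$, the function $G^\Lambda$ is the maximum of $G^{\Lambda'}$ and of the group maxima. It is thus enough to code, within $O(h^\beta)$, all group maxima and all $G_i$ that are live in the last generation.

The function $A_{i_0}$ is coded with $O(\log(1/h))$ bits, by giving $i_0$ and rounding $P_{i_0}$. Bounded convex Lipschitz functions on $[0,1]$ have $\delta$-entropy $O(\delta^{-1/2})$ in the uniform norm [3]. A flat function thus needs $O((\ell/h)^{\beta/2})$ bits. Since $\beta\ge2$ and $h<\ell\le w$, each generation costs at most
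$$C_\nu\,\ell^{-1}\big((\ell/h)^{\beta/2}+\log(1/h)\big)\le C_\nu'\,n_*\log(1/h).$$

There are $O(\nu n_*)$ live pairs $(\Lambda,i)$ in the first generation, and each generation multiplies their number by at most $C_3$. The last one has
$$O\big(\nu n_*\,C_3^{\,1+\log_\nu(1/h)}\big)$$
live pairs. Each corresponds to a rectangle with sides at most $h$, and is coded by one rounded Taylor polynomial with $O(\log(1/h))$ bits.

Choose $\nu$ so that $\log_\nu C_3\le\varepsilon/2$. The total is then at most $C_\varepsilon h^{-\varepsilon}n_*$ bits. □
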